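# Convex Deformation Groups and the Cumulative Distribution Transform in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cumulative Distribution Transform (CDT) turns classes of one-dimensional signals into convex sets when the deformations that generate them form a convex group. We determine the structure of convex groups of homeomorphisms in every dimension, with no smoothness assumption. Every such group is triangular on each of its orbits, in suitable real-analytic coordinates. The maximal transitive ones are classified by finite-dimensional data. They are built from two kinds of blocks: the increasing maps of an interval, and solvable Lie groups attached to homogeneous convex domains. It follows that, in every dimension, the original hypotheses on the deformations yield disjoint convex classes under an invertible transform assembled from one-dimensional CDTs. Linear coordinates suffice when the group contains the translations. For transitive groups in the plane they suffice with exactly one exception.

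*Keywords:* Cumulative distribution transform, Convex groups, Triangular maps, Linear separability

## 1. Introduction

A signal transform helps with classification when it simplifies the variation inside each class. The CDT of Park, Kolouri, Kundu and Rohde [1] does this by replacing a density on the line with the increasing map that carries a reference density onto it. Deforming the signal then amounts to composing its transform with the deformation. Their main theorem concerns families of deformations closed under inversion, convex combination and composition, which we call *convex groups*. It shows that the classes generated by such a family have disjoint convex hulls in transform space. The paper ends by asking for a counterpart for two- and three-dimensional images.

The existing counterparts handle special deformations. The Radon CDT [2] requires hypotheses on how the projections of an image deform, and its normalized variants [3] give up invertibility to gain affine invariance. For linear optimal transport [4], Aldroubi, Li and Rohde [5] proved that the composition property holds for all densities only under translations and isotropic scalings when $d\ge2$. Perturbations of these maps and certain shears are treated in [6, 7]. The authors of [5] also constructed infinitely many convex groups on the line and set the goal of understanding their structure.

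Another candidate is the Knothe–Rosenblatt rearrangement [8, 9, 10], which computes quantiles one variable at a time. It is compatible with increasing triangular maps (see, e.g., [11, 12]), and these form a convex group. This looks like one special example, since convexity makes no reference to an ordering of the variables.

Here we show that convexity forces such an ordering. Every convex group is triangular on each orbit, although the coordinates may have to be curved. We classify the maximal transitive convex groups and so describe exactly how the curved cases arise. They come from the simply transitive affine actions studied by Vinberg [13] and Auslander [14]. To our knowledge, no structure theorem for general convex groups was previously available in dimension two or higher.

### 1.1. Image discrimination problems

Let $\mathbb H$ be a group of homeomorphisms of an open convex set $\Omega\subset\mathbb R^d$. A template probability measure $p_0$ generates the class $\mathbb P=\{h_\#p_0:h\in\mathbb H\}$, where $h_\#$ denotes push-forward. For densities and smooth maps on the line, this is the model $h'\,(p_0\circ h)$ of [1], with $h$ replaced by its inverse.

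We seek a transform that assigns to each $p$ a map $\widehat p$ from a cube to $\Omega$, such that

$$\widehat p_{\,\#}\lambda=p,\qquad \widehat{h_\#p}=h\circ\widehat p\quad(h\in\mathbb H), \tag{1}$$

where $\lambda$ is the uniform measure on the cube. The first identity inverts the transform. The second is the composition property.

Convex groups are the natural setting for this problem. Suppose (1) holds, $p_0$ has full support, and $\widehat{\mathbb P}$ is convex. Then each $(1-t)g+th$, with $g,h\in\mathbb H$ and $0\le t\le1$, agrees $p_0$-almost everywhere with an element of $\mathbb H$. By continuity it agrees everywhere, so $\mathbb H$ is convex (compare [5] for $d=1$).

### 1.2. An illustrative example

Record an intensity histogram by its mean $m$ and second moment $q$, so that $\Omega=\{q>m^2\}$. A change of contrast $a>0$ and brightness $\tau$ acts by the affine map

$$(m,q)\mapsto(am+\tau,\ a^2q+2a\tau m+\tau^2). \tag{2}$$

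These maps form a group that acts simply transitively on $\Omega$. With $\sigma=\sqrt{q-m^2}$, the homeomorphisms commuting with that group are

$$h_{s,t}(m,q)=\big(m+s\sigma,\ q+2sm\sigma+(t-1)\sigma^2\big),\qquad t>s^2. \tag{3}$$

Formula (3) is affine in $(s,t)$, so these maps form a convex group. No linear change of variables makes it triangular (Example 3.4). In the curved coordinates $(\sigma,m)$, however, it reads $(\sigma,m)\mapsto(\sigma\sqrt{t-s^2},\,m+s\sigma)$. We will see that this is the only transitive group in the plane that needs curved coordinates.

Section 2 fixes notation, and Section 3 describes the convex groups. The transform and its properties are given in Section 4, and linear separability in Section 5. Section 6 discusses the limits of the results. Proofs are in the appendices.

## 2. Notation and preliminaries

Throughout, $\Omega\subset\mathbb R^d$ is nonempty, open and convex.

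**Definition 2.1.** A *convex group* is a group $\mathbb H$ of homeomorphisms of $\Omega$ such that $(1-t)g+th\in\mathbb H$ whenever $g,h\in\mathbb H$ and $0\le t\le1$.

These are conditions i)–iii) of [1, Theorem 5.6], without differentiability. The group is *transitive* if $\Omega$ is a single orbit. A linear subspace $U\subset\mathbb R^d$ is *invariant* if

$$y-x\in U\ \Longrightarrow\ h(y)-h(x)\in U\qquad(x,y\in\Omega,\ h\in\mathbb H).$$

A Borel map $f:\mathbb R^N\to\mathbb R^N$ is *increasing triangular* if each $f_i$ depends only on $x_1,\dots,x_i$ and, for fixed $x_1,\dots,x_{i-1}$, is an increasing homeomorphism of $\mathbb R$ in $x_i$.

For a probability measure $\mu$ on $\mathbb R^N$, the *Knothe–Rosenblatt map* $Q_\mu:(0,1)^N\to\mathbb R^N$ is defined recursively. Its $i$th component at $u$ is the $u_i$-quantile of the conditional law of $x_i$, given that $x_1,\dots,x_{i-1}$ equal the components already constructed. Each stage is thus a one-dimensional CDT with uniform reference. (We omit the affine normalization of [1], which does not affect convexity.) The following standard facts hold almost everywhere:

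$$(Q_\mu)_\#\lambda=\mu,\qquad Q_{f_\#\mu}=f\circ Q_\mu\quad\text{for increasing triangular }f. \tag{4}$$

The second follows by induction on $i$. The first $i-1$ components of $f$ form a bijection, so $f$ transforms the conditional law of $x_i$ by an increasing homeomorphism, and quantiles commute with such maps.

We repeatedly use invariance of domain: a continuous injection from an open subset of $\mathbb R^n$ into $\mathbb R^n$ is an open map.

## 3. Convex groups in $d$ dimensions

We first describe a way to build convex groups from finite-dimensional data.

**Definition 3.1.** A *tower* on $\Omega$ is a chain of subspaces $0=U_0\subsetneq U_1\subsetneq\dots\subsetneq U_J=\mathbb R^d$ with the following additional structure. Let $\Omega_j$ be the image of $\Omega$ in $\mathbb R^d/U_j$, and call the fibres of $\Omega_{j-1}\to\Omega_j$ the *slices* of step $j$. Each step has one of two types.

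- **Type L.** The space $U_j/U_{j-1}$ is a line, and in linear coordinates
$$\Omega_{j-1}=\{(b,t):b\in\Omega_j,\ \alpha(b)<t<\beta(b)\}.$$
Here $\alpha$ is affine or identically $-\infty$, and $\beta$ is affine or identically $+\infty$.

- **Type Z.** The space $U_j/U_{j-1}$ has dimension at least two. A closed group $Z_j$ of affine automorphisms of $\Omega_{j-1}$ is given, which preserves each slice and acts simply transitively on it. This action is *irreducible*: there is no subspace $0\neq W\subsetneq U_j/U_{j-1}$ for which the sets $(x+W)\cap\Omega_{j-1}$ are the orbits of a subgroup of $Z_j$.

The *group of the tower*, denoted $\Gamma$, consists of the homeomorphisms $h$ of $\Omega$ that induce a homeomorphism $h_j$ of every $\Omega_j$ and satisfy two conditions. At a step of type L, $h_{j-1}$ is increasing in $t$ on each slice. At a step of type Z, $h_{j-1}$ commutes with $Z_j$.

The main result says that this construction accounts for every transitive convex group.

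**Theorem 3.2 (Classification).**

1. *The group of a tower is a transitive convex group.*
2. *Every transitive convex group is contained in the group of a tower.*
3. *Assigning to a tower its group is a bijection from towers on $\Omega$ to maximal transitive convex groups on $\Omega$.*

For a proof, see Appendices A and B. The next theorem needs no transitivity.

**Theorem 3.3 (Triangular coordinates).** *Let $\mathbb H$ be any convex group. Every orbit $O$ is convex and open in its affine hull. If $k=\dim O$, there is a real-analytic diffeomorphism $\Phi:O\to\mathbb R^k$ such that $\Phi\circ h\circ\Phi^{-1}$ is increasing triangular for every $h\in\mathbb H$.*

For a proof, see Appendix C. The coordinates are analytic even though the deformations are only continuous.

The following examples show that steps of type Z occur. Both use the fact that if $h=\mathrm{id}+v$ is differentiable and $U$ is invariant, then $Dv(x)U\subset U$.

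**Example 3.4.** Formulas (2) and (3) make sense for $m,s,\tau\in\mathbb R^{d-1}$, with products of vectors read as inner products. They define a convex group on the paraboloid $\{q>|m|^2\}\subset\mathbb R^d$ for every $d\ge2$.

Let $U\ne0$ be invariant. The derivative of the field $(0,\sigma^2)$ sends $(u,r)$ to $(0,r-2\langle m,u\rangle)$, so $(0,1)\in U$. At the point $(0,1)$, the derivative of the field $(\sigma s,2\sigma\langle s,m\rangle)$ sends $(0,1)$ to $(s/2,0)$. Hence $U=\mathbb R^d$. The group is therefore not triangular in any linear basis, and its tower is a single step of type Z.

**Example 3.5.** On $\mathbb R^3$, put $w=x_1-x_2x_3$ and consider the maps

$$x\mapsto x+c\,(1,0,0)+a\,e^{w}(x_3,1,0)+b\,e^{-w}(x_2,0,1),\qquad a,b,c\in\mathbb R.$$

In the coordinates $(w,x_2,x_3)$ they read $(w+c-ab,\ x_2+ae^w,\ x_3+be^{-w})$. They therefore form a transitive convex group of analytic diffeomorphisms of all of $\mathbb R^3$.

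The derivatives at $0$ of the last two fields are $u\mapsto(u_3,u_1,0)$ and $u\mapsto(u_2,0,-u_1)$. Each is a single nilpotent Jordan block, and they share no proper nonzero invariant subspace. Curved coordinates are again necessary. The commuting affine action is a known example from the theory of left-symmetric algebras; see [14, 15].

In two situations of practical interest, linear coordinates are enough.

**Corollary 3.6.**

1. *A convex group on $\mathbb R^d$ that contains all translations is increasing triangular in some linear basis.*
2. *A transitive convex group on a planar domain is either triangular in some linear basis or affinely conjugate to the group (3). In particular, the first alternative holds when $\Omega=\mathbb R^2$.*

For a proof, see Appendix D.

## 4. The $d$-dimensional CDT and its properties

Let $\mathbb H$ be a convex group. If it is transitive, take $\Phi:\Omega\to\mathbb R^d$ from Theorem 3.3 and put $N=d$. Otherwise put $N=d+1$. In that case the first component of $\Phi(x)$ is a real label for the orbit of $x$. The remaining components are triangular coordinates on that orbit, padded with zeros. Appendix E shows that these choices can be made measurably.

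**Definition 4.1.** The *CDT adapted to $\mathbb H$* of a Borel probability measure $p$ on $\Omega$ is

$$\widehat p=\Phi^{-1}\circ Q_{\Phi_\#p}:(0,1)^N\to\Omega .$$

The transform depends on $\mathbb H$ but not on the templates. When $\mathbb H$ contains the translations, $\Phi$ can be taken linear. For an image one then takes the CDT of a marginal, followed by the CDTs along a family of parallel lines.

**Property 4.2. Inversion.** *For every $p$, we have $\widehat p_{\,\#}\lambda=p$.*

**Property 4.3. Composition.** *For every $p$ and every $h\in\mathbb H$, we have $\widehat{h_\#p}=h\circ\widehat p$ almost everywhere.*

For proofs, see Appendix E. One consequence is that the deformation can be read off from the signal: if $g,h\in\mathbb H$ and $g_\#p=h_\#p$, then $g=h$ holds $p$-almost everywhere.

## 5. Linear separability in CDT space

We can now extend the main theorem of [1] to every dimension.

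**Theorem 5.1 (Linear separability).** *Let $\mathbb H$ be any convex group on $\Omega\subset\mathbb R^d$. Let $\mathbb P\neq\mathbb Q$ be the classes of two templates $p_0,q_0$, and use the CDT adapted to $\mathbb H$.*

1. *The sets $\widehat{\mathbb P}$ and $\widehat{\mathbb Q}$ are convex and disjoint.*
2. *If the templates have compact support in $\Omega$, both sets lie in $L^2(\lambda;\mathbb R^d)$. Any finite subsets of them, and any compact convex subsets, are strictly separated by a bounded linear functional.*
3. *Suppose $\widehat p_0$ and $\widehat q_0$ are continuous, and that on some finite set $\{u_1,\dots,u_n\}$ no element of $\widehat{\mathbb P}$ agrees with $\widehat q_0$. Then there are vectors $w_i$ and a number $\theta$ such that $\sum_i\langle w_i,f(u_i)\rangle$ is at most $\theta$ on one entire transformed class and greater than $\theta$ on the other.*

For a proof, see Appendix F. Part 1 is the conclusion that the argument of [1] establishes for $d=1$.

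Some proviso is needed in parts 2 and 3, even on the line. Under all smooth increasing diffeomorphisms, the uniform density on $[0,1]$ and a positive nonconstant step density on $[0,1]$ generate different classes. Their transforms have the same closure in $L^2$.

## 6. Discussion and conclusions

The three algebraic conditions in [1] turn out to be rigid. They force a convex group to act one variable at a time on each orbit, so one-dimensional CDTs suffice to make its classes convex in any dimension. By the observation in Section 1.1, the same description applies to every group for which a transform satisfying (1) makes a class of full support convex.

The classification also shows where the freedom lies. Steps of type L allow arbitrary increasing maps. At a step of type Z, the map on each slice is determined by its value at one point.

Three limitations remain. First, Theorem 3.2 classifies the maximal transitive groups, not all of their subgroups. Second, it reduces the steps of type Z to the finite-dimensional problem of listing irreducible affine actions, which we solve only in the plane. Third, for intransitive groups the coordinates on different orbits are assembled by a measurable selection, so the transform is less explicit than in the transitive case.

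## Appendix A. Orbits of pairs

Let $\mathbb H$ be a convex group, acting diagonally on $\Omega^n$.

**Lemma A.1.** *Every orbit in $\Omega^n$ is convex and open in its affine hull.*

*Proof.* An orbit $O$ is the image of $\mathbb H$ under the affine map $h\mapsto(h(x_1),\dots,h(x_n))$, so it is convex. Its relative interior is nonempty. By invariance of domain in the affine hull, every $h\in\mathbb H$ maps this relative interior into itself. Since $\mathbb H$ is transitive on $O$, every point of $O$ is relatively interior. ∎

For the rest of this appendix, $\mathbb H$ is transitive. Given an orbit $O\subset\Omega\times\Omega$, put

$$U_O=\{u\in\mathbb R^d:(0,u)\text{ is parallel to the affine hull of }O\}.$$

Both projections map $O$ onto $\Omega$, so $\dim O=d+\dim U_O$.

**Lemma A.2.** *The subspace $U_O$ is invariant. If $U_O=0$, then $O$ is the graph of an affine automorphism of $\Omega$ that commutes with $\mathbb H$.*

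*Proof.* Given $y\in\Omega$, choose $x$ with $(x,y)\in O$. By Lemma A.1, $(x,y+u)\in O$ for all small $u\in U_O$. For $h\in\mathbb H$, both $(h(x),h(y))$ and $(h(x),h(y+u))$ lie in $O$, so $h(y+u)-h(y)\in U_O$. Thus $h$ modulo $U_O$ is locally constant on each set $(y+U_O)\cap\Omega$. These sets are connected, so $U_O$ is invariant.

If $U_O=0$, the affine hull of $O$ is the graph of an affine map $z$, and $O$ is the part of the graph over $\Omega$. The second projection gives $z(\Omega)=\Omega$, so $z$ is invertible. Invariance of $O$ means that $z\circ h=h\circ z$ for all $h\in\mathbb H$. ∎

The next lemma is the central step of the paper.

**Lemma A.3.** *Let $U$ be a minimal nonzero invariant subspace. Then either $\dim U=1$, or there is a closed group $Z$ of affine automorphisms of $\Omega$ that commutes with $\mathbb H$, preserves each set $(x+U)\cap\Omega$, and acts simply transitively on it.*

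*Proof.* Let $k=\dim U$, and put

$$\Lambda=\{(x,y)\in\mathbb R^d\times\mathbb R^d:y-x\in U\},\qquad R=\Lambda\cap(\Omega\times\Omega).$$

The set $R$ is invariant under $\mathbb H$, convex, and open in the $(d+k)$-dimensional space $\Lambda$.

Let $Z$ be the group of affine automorphisms $z$ of $\Omega$ that commute with $\mathbb H$ and satisfy $z(x)-x\in U$ for all $x$. It is closed in the affine group, because $\Omega$ is the interior of its closure and the elements of $\mathbb H$ are continuous. Hence $Z$ is a Lie group. It acts freely on $\Omega$: if $z$ fixes $x$, it fixes every $h(x)$.

For an orbit $O\subset R$ we have $U_O\subset U$. By Lemma A.2 and minimality, $U_O$ equals $U$ or $0$. So $O$ is either open in $R$ or the graph of an element of $Z$. Conversely, each such graph is an orbit, and it is not open in $R$. Let $D$ be the union of these graphs. It is closed in $R$, since its complement is the union of the open orbits.

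*Step 1: $D$ is an embedded submanifold of dimension $d+\dim Z$.* Because $Z$ acts freely, the map $(x,z)\mapsto(x,z(x))$ is an injective immersion of $\Omega\times Z$ with image $D$. Suppose that $(x_n,z_n(x_n))\to(x,z(x))$. Choose $g_0,\dots,g_d\in\mathbb H$ such that the points $g_i(x)$ are affinely independent. Then $g_i(x_n)\to g_i(x)$, and

$$z_n(g_i(x_n))=g_i(z_n(x_n))\longrightarrow g_i(z(x))=z(g_i(x)).$$

An affine map depends continuously on an affine frame and its image, so $z_n\to z$. The immersion is therefore an embedding.

If $D=R$, then $Z$ is transitive on each $(x+U)\cap\Omega$, and we are done. Assume from now on that $D\neq R$. We show that $k=1$.

*Step 2: $D$ has codimension one.* Let $O$ be an open orbit. The reversed set $O'=\{(y,x):(x,y)\in O\}$ is also an open orbit. If $O'=O$, then $O$ contains the midpoint of $(x,y)$ and $(y,x)$, which lies on the diagonal $\Delta$. This is impossible, since $\Delta\subset D$.

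Thus $R\setminus D$ is a disjoint union of at least two open orbits, and it is disconnected. A closed submanifold of codimension at least two cannot disconnect a connected manifold. Codimension zero would make $D$ both open and closed in $R$. So the codimension is one.

*Step 3: $D$ is flat.* A point $P\in D$ has a neighbourhood $V$ in $R$ such that $V\setminus D$ has two components $V_\pm$, with $V\cap D$ contained in the closure of each. Being connected, each $V_\pm$ lies in a single open orbit $O_\pm$.

These two orbits differ. Otherwise, by convexity, a short segment crossing $D$ transversally at $P$ would lie in $O_+$, although $P\notin O_+$. Hence $O_+$ and $O_-$ are disjoint open convex sets, and a hyperplane of $\Lambda$ separates them. This hyperplane contains $\overline{O_+}\cap\overline{O_-}$, and so it contains $V\cap D$. Therefore $D$ is locally an open piece of a hyperplane.

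*Step 4: conclusion.* Let $D_0$ be the component of $D$ that contains $\Delta$. By Step 3 and connectedness, $D_0$ is an open subset of $\Pi\cap R$ for one hyperplane $\Pi$ of $\Lambda$. It is also closed, and $\Pi\cap R$ is connected, so $D_0=\Pi\cap R$.

Since $\Pi$ contains $\Delta$, it has the form $\{(x,y):y-x\in U'\}$ for a hyperplane $U'$ of $U$. The group $\mathbb H$ preserves $D$ and $\Delta$, so it preserves $D_0$. This says that $U'$ is invariant. By minimality $U'=0$, and so $k=1$. ∎

## Appendix B. Proof for Theorem 3.2

Given a tower with group $\Gamma$, let $\Gamma_1$ be the group of the tower on $\Omega_1$ obtained by deleting the first step. It is trivial if $J=1$. Let $G$ be the additive group $\mathbb R$ if the first step has type L, and let $G=Z_1$ if it has type Z.

**Lemma B.1.** *The group $G$ is contractible, and there is a real-analytic diffeomorphism $\Omega\cong\Omega_1\times G$, compatible with the projections to $\Omega_1$, with the following properties.*

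1. *For every $h_1\in\Gamma_1$ and every continuous $c:\Omega_1\to G$, the map $(b,z)\mapsto(h_1(b),c(b)z)$ belongs to $\Gamma$.*
2. *Every $h\in\Gamma$ has the form $(b,z)\mapsto(h_1(b),F_b(z))$ with $h_1\in\Gamma_1$. The map $F_b$ is an increasing homeomorphism of $\mathbb R$ in type L, and a left translation of $G$ in type Z.*

*Proof.* In type L, use as fibre coordinate

$$t,\qquad \log(t-\alpha),\qquad -\log(\beta-t),\qquad\text{or}\qquad \log\frac{t-\alpha}{\beta-t},$$

according to which of $\alpha,\beta$ are finite. Both properties are immediate.

In type Z, the projection $\Omega\to\Omega_1$ has a continuous section, obtained by patching local affine sections with a partition of unity. Whitney's theorem [16] says that a continuous function on an open subset of Euclidean space can be approximated by an analytic one within any positive continuous error. Applied to the fibre components, it gives an analytic section $s$.

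The group $Z_1$ acts simply transitively on a convex slice, so it is diffeomorphic to that slice and is contractible. The map $(b,z)\mapsto z^{-1}(s(b))$ is an analytic bijective immersion between manifolds of equal dimension, so it is a diffeomorphism.

In these coordinates $Z_1$ acts by right translations, which gives property 1. If $h\in\Gamma$, write $h(s(b))=c^{-1}(s(h_1(b)))$ with $c\in Z_1$. Since $h$ commutes with $Z_1$,

$$h\big(z^{-1}(s(b))\big)=(cz)^{-1}\big(s(h_1(b))\big),$$

which gives property 2. ∎

*Proof of part 1.* Clearly $\Gamma$ is a group. It is transitive by Lemma B.1 and induction on $J$.

Let $g,h\in\Gamma$ and $0<r<1$, and put $f=(1-r)g+rh$. This is a continuous map of $\Omega$ into itself, and it induces $f_j=(1-r)g_j+rh_j$ on each $\Omega_j$. We claim that $f_{j-1}$ maps the slice over $b$ bijectively onto the slice over $f_j(b)$.

In type Z, $f_{j-1}$ commutes with $Z_j$ because the elements of $Z_j$ are affine. The claim then follows from simple transitivity. In type L, $f_{j-1}$ is strictly increasing on the slice, and its limit at the lower end is

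$$(1-r)\alpha(g_j(b))+r\alpha(h_j(b))=\alpha(f_j(b)).$$

The same holds at the upper end, and the claim follows.

By downward induction on $j$, every $f_j$ is a continuous bijection, and so a homeomorphism. Thus $f\in\Gamma$. ∎

*Proof of part 2.* We use induction on $d$. Let $U_1$ be a minimal nonzero invariant subspace. One exists because $\mathbb R^d$ is invariant. The group $\mathbb H$ induces a transitive convex group on $\Omega_1$, which by induction lies in the group of a tower. It remains to supply the first step.

If $\dim U_1\ge2$, take $Z_1$ from Lemma A.3. Suppose the sets $(x+W)\cap\Omega$ are the orbits of a subgroup of $Z_1$. Then $\mathbb H$ permutes them, so $W$ is invariant. Minimality of $U_1$ therefore gives irreducibility.

If $\dim U_1=1$, every $h\in\mathbb H$ maps slices homeomorphically onto slices. It is increasing on each slice. Otherwise it would reverse two points, and some convex combination of $h$ and the identity would identify them.

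Let $\alpha(b)\in[-\infty,\infty)$ be the lower end of the slice over $b$. Given $b,b'\in\Omega_1$, choose $h\in\mathbb H$ with $h_1(b)=b'$. For $0<r<1$, the element $(1-r)\,\mathrm{id}+rh$ of $\mathbb H$ maps the slice over $b$ onto the slice over $(1-r)b+rb'$. Hence

$$\alpha((1-r)b+rb')=(1-r)\alpha(b)+r\alpha(b').$$

As $\Omega_1$ is open and convex, $\alpha$ is affine or identically $-\infty$. The upper end is treated in the same way, so the step has type L. ∎

*Proof of part 3.* We first record two facts about the group $\Gamma$ of a tower.

(a) *If $x$ and $y$ lie in different slices of the first step, the stabilizer of $x$ in $\Gamma$ can move $y$ to any point of its slice.* Apply Lemma B.1 with $h_1=\mathrm{id}$. Since $G$ is path connected, $c$ can be prescribed at two distinct points.

(b) *If $W\subset U_1$ is invariant under $\Gamma$, then $W=0$ or $W=U_1$.* Only type Z needs an argument. If $z\in Z_1$ satisfies $z(x)-x\in W$ at one point $x$, then it does so at every $h(x)$ with $h\in\Gamma$, and hence everywhere. Such elements form a subgroup whose orbits are the sets $(x+W)\cap\Omega$. Irreducibility now applies.

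By parts 1 and 2, it suffices to show that two towers with $\Gamma\subset\Gamma'$ coincide. We mark the data of the second tower with primes. The subspace $U_1'$ is invariant under $\Gamma$.

Suppose $U_1'\not\subset U_1$, and choose $x,y\in\Omega$ with $y-x\in U_1'\setminus U_1$. By (a) and invariance, the whole $U_1$-slice of $y$ lies in $x+U_1'$. Thus $U_1\subsetneq U_1'$, and the first step of the second tower has type Z. Then $y=z'(x)$ for some $z'\in Z_1'$, so every element of $\Gamma'$ fixing $x$ also fixes $y$. This contradicts (a).

Hence $U_1'\subset U_1$, and (b) gives $U_1'=U_1$. In type Z, elements $z\in Z_1$ and $z'\in Z_1'$ that agree at one point are equal, since both commute with the transitive group $\Gamma$. So $Z_1=Z_1'$, and the first steps coincide. Lemma B.1 gives $\Gamma_1\subset\Gamma_1'$, and induction finishes the proof. ∎

## Appendix C. Proof for Theorem 3.3

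The first assertion is Lemma A.1. The restriction of $\mathbb H$ to an orbit is a transitive convex group on an open convex subset of the orbit's affine hull. By Theorem 3.2 we may therefore assume that $\mathbb H$ is the group of a tower.

We use induction on the number of steps. By Lemma B.1, a step of type L adds one triangular coordinate. For a step of type Z, it suffices to find global analytic coordinates on $Z_1$ in which all left translations are increasing triangular.

We first show that $Z_1$ is solvable. For actions on all of $\mathbb R^d$ this is Auslander's theorem [14], and the argument below is the familiar fixed-point one. By Levi's theorem and the structure of real semisimple algebras, a non-solvable real Lie algebra contains $\mathfrak{sl}_2(\mathbb R)$ or $\mathfrak{su}(2)$. Every finite-dimensional representation of these algebras integrates to $SL_2(\mathbb R)$ or $SU(2)$, respectively.

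So if the matrix group $Z_1\subset GL_{d+1}(\mathbb R)$ were not solvable, it would contain a circle subgroup. The average of a circle orbit lies in the convex set $\Omega$. It is fixed by the circle, because the action is affine. This contradicts freeness of the action.

Thus $Z_1$ is solvable and simply connected. Such a group has coordinates of the second kind [17, Section 3.18]: its Lie algebra has a basis $\xi_1,\dots,\xi_k$ such that

$$(t_1,\dots,t_k)\mapsto\exp(t_1\xi_1)\cdots\exp(t_k\xi_k)$$

is an analytic diffeomorphism from $\mathbb R^k$ onto $Z_1$, and each set $\{t_1=\dots=t_i=0\}$ is a subgroup.

The left cosets of this subgroup are exactly the level sets of $(t_1,\dots,t_i)$. Left translations permute these cosets, so they and their inverses are triangular diffeomorphisms. Their diagonal derivatives never vanish. These derivatives are positive, because $Z_1$ is connected and they equal one at the identity. ∎

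## Appendix D. Proof for Corollary 3.6

If every step of a tower has type L, its group is triangular, and increasing in each diagonal variable, in a basis adapted to the chain $U_j$.

*Part 1.* Place $\mathbb H$ in the group of a tower. At a step of type Z, the group $Z_j$ would commute with all translations of $\mathbb R^d/U_{j-1}$. It would then be the group of translations by $U_j/U_{j-1}$, which is not irreducible. So every step has type L.

*Part 2.* It remains to treat a planar tower with a single step of type Z, with affine group $Z$. Here $\Gamma$ commutes with the transitive group $Z$, so it acts freely. Hence $\mathbb H=\Gamma$.

Suppose $Z$ is abelian. Then $Z\subset\Gamma$, so $Z=\Gamma$, and the linear parts of $Z$ form a commutative convex group of invertible matrices. If one of these matrices had a non-real eigenvalue, some convex combination of the powers of that eigenvalue would vanish. The same combination of powers of the matrix would be singular. So all eigenvalues are real, and the matrices have a common real eigenvector. This gives an invariant line, contrary to fact (b) in Appendix B.

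Hence the Lie algebra of $Z$, viewed as $3\times3$ matrices with last row zero, has a basis with $[\eta,\xi]=\xi$. This relation makes $\xi$ nilpotent. If $\xi$ had rank one, its vector field would have constant direction. The field vanishes nowhere on $\Omega$, so its orbits would be the intersections of $\Omega$ with parallel lines, contrary to irreducibility.

So $\xi$ is a single Jordan block, and in suitable affine coordinates $\xi=\partial_m+2m\,\partial_q$. The matrix $E$ of the field $m\,\partial_m+2q\,\partial_q$ satisfies $[E,\xi]=\xi$. Thus $\eta-E$ commutes with $\xi$ and is a polynomial in $\xi$. Its last row is zero, so it is a combination of $\xi$ and $\partial_q$. After a shift of $q$, the Lie algebra is spanned by $\xi$ and $E$.

Therefore $Z$ is the group (2). Its open orbits are the two sides of the parabola $q=m^2$, and only $\{q>m^2\}$ is convex. A map commuting with $Z$ is determined by the image $(s,t)$ of the point $(0,1)$, which yields (3). ∎

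## Appendix E. Proof for the inversion and composition properties

If $\mathbb H$ is transitive, both properties follow from Theorem 3.3 and (4). In general we must first construct $\Phi$. We use three standard results [18]:

- A map between standard Borel spaces with Borel graph is Borel.
- An injective Borel map between such spaces has Borel image and Borel inverse.
- (Jankov–von Neumann.) A Borel subset of a product of Polish spaces has a universally measurable selection over its projection.

Choose a sequence $(g_n)$ that is dense in $\mathbb H$ for locally uniform convergence. Let $K_n(x)$ be the convex hull of $g_1(x),\dots,g_n(x)$. By Lemma A.1, $K_n(x)$ lies in the orbit $\mathbb Hx$, and every compact subset of $\mathbb Hx$ lies in some $K_n(x)$.

*Labelling the orbits.* For a dense sequence $(y_i)$ in $\mathbb R^d$, the numbers $\inf_n|y_i-g_n(x)|$ are Borel functions of $x$. They depend only on the orbit $\mathbb Hx$ and determine its closure. They therefore determine the orbit itself, which is the relative interior of that closure. Composing with a Borel injection $\mathbb R^{\mathbb N}\to\mathbb R$ gives a Borel map $\ell:\Omega\to\mathbb R$ whose nonempty level sets are the orbits.

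*Selecting coordinates.* For $0\le k\le d$, let $B_r$ be the closed ball of integer radius $r$ in $\mathbb R^k$. Let $\mathcal G_k$ be the set of $\psi$ in the Polish space $C(\mathbb R^k,\Omega)$ that satisfy the following conditions.

1. The map $\psi$ is injective.
2. Each $\psi(B_r)$ lies in some $K_n(\psi(0))$, and each $K_n(\psi(0))$ lies in some $\psi(B_r)$.
3. Each $\psi^{-1}\circ h\circ\psi$, with $h\in\mathbb H$, is increasing triangular.

Conditions 1 and 2 say that $\psi$ is a homeomorphism onto an orbit. Condition 1 defines a $G_\delta$ set, and each inclusion in condition 2 is a closed condition. So together they define a Borel set. On this set, $\psi\mapsto\psi^{-1}(g_n(\psi(y)))$ is Borel for each $n$ and $y$, because its graph is relatively closed.

Condition 3 is equivalent to the countably many inequalities

$$(\psi^{-1}g_n\psi)_i(y)\le(\psi^{-1}g_n\psi)_i(y'),$$

where $y,y'$ are rational points with the same first $i-1$ entries and $y_i\le y_i'$. Indeed, these inequalities extend by continuity to all real points and all $h\in\mathbb H$. They make each $\psi^{-1}h\psi$ triangular and nondecreasing in its diagonal variables. The same then holds for its inverse, so the diagonal functions are increasing homeomorphisms. Hence $\mathcal G_k$ is Borel.

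By Theorem 3.3, the Borel set $\{(a,\psi):\psi\in\bigsqcup_k\mathcal G_k,\ \ell(\psi(0))=a\}$ projects onto $\ell(\Omega)$. Choose a universally measurable selection $a\mapsto\psi_a$, and define the injective map

$$\Phi(x)=\big(\ell(x),\ \psi_{\ell(x)}^{-1}(x),\ 0,\dots,0\big)\in\mathbb R^{d+1}.$$

*The two properties.* Fix $p$. The selection is Borel on some Borel set $A\subset\ell(\Omega)$ of full $\ell_\#p$-measure. On the invariant set $\ell^{-1}(A)$, the map $\Phi$ is therefore Borel, with Borel image and inverse. The first identity in (4) shows that $\widehat p$ is defined almost everywhere and that $\widehat p_{\,\#}\lambda=p$.

Let $h\in\mathbb H$. Since $\ell\circ h=\ell$, the same set $A$ serves for $h_\#p$. Define $f$ on $\mathbb R\times\mathbb R^d$ as follows. It fixes the first coordinate $a$. For $a\in A$ it applies $\psi_a^{-1}h\psi_a$ to the next $k$ coordinates, where $k$ is the dimension of the orbit labelled $a$, and fixes the rest. For $a\notin A$ it is the identity.

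This map is Borel and increasing triangular, and $\Phi\circ h=f\circ\Phi$ on $\ell^{-1}(A)$. By (4), almost everywhere,

$$\widehat{h_\#p}=\Phi^{-1}\circ Q_{f_\#\Phi_\#p}=\Phi^{-1}\circ f\circ Q_{\Phi_\#p}=h\circ\widehat p.\qquad∎$$

## Appendix F. Proof for Theorem 5.1

By Property 4.3, $\widehat{\mathbb P}=\{h\circ\widehat p_0:h\in\mathbb H\}$. This set is convex because $\mathbb H$ is, and the same holds for $\widehat{\mathbb Q}$. Distinct classes are disjoint because $\mathbb H$ is a group, and the transform is injective by Property 4.2. This proves part 1.

If the templates have compact support, every transformed signal is essentially bounded and so lies in $L^2$. The convex hull of a finite subset of a transformed class is compact and, by part 1, lies in that class. Disjoint compact convex subsets of a Hilbert space are strictly separated by a bounded linear functional. This proves part 2.

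For part 3, evaluation at $u_1,\dots,u_n$ maps the two transformed classes onto two different orbits in $\Omega^n$. By Lemma A.1, these are disjoint convex sets, each open in its affine hull. Two convex sets with disjoint relative interiors are separated by a hyperplane that does not contain both of them [19, Theorem 11.3]. A relatively open set that lies on one side of a hyperplane, and is not contained in it, misses it entirely. So one orbit lies in an open half-space and the other in the complementary closed half-space, as claimed. ∎
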